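\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\title{\Large\bf Stochastic Feedforward Neural Networks:\\ Universal Approximation by the Chain Rule}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Merkh and Mont\'ufar described a family of deep sigmoid stochastic networks, trading width against depth, each of which approximates every Markov kernel from $d$ to $s$ bits. We give a short, self-contained proof of their theorem. The network draws its output one bit at a time. The operations needed for one bit act on disjoint sets of states, so they can be placed in the layers in any order, and the depth is found by counting them. Gray codes and probability sharing schedules are not needed. The same argument gives the minimal number of trainable parameters and the error bound for finite weights. A small variation shows that $O(2^{d+s}/(s(d+s)))$ layers of width $d+s$ suffice, which is the optimal order when $d=O(s)$.
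\end{abstract}

\section{Introduction}

How much depth does a narrow network need to make up for its lack of width? For stochastic feedforward networks this question has a precise form. Such a network assigns to each input in $\{0,1\}^d$ a distribution on $\{0,1\}^s$, and one asks which architectures come arbitrarily close to every such assignment. The main theorem of \citet[Theorem~13]{MM} says that, for $s=2^{b-1}+b$ and any $j\in\{0,\dots,d\}$, it is enough to have
\begin{equation}\label{eq:MM}
2^{d-j}(2^{s-b}+2^b-1)\quad\text{hidden layers of width}\quad 2^j(s+d-j).
\end{equation}
Their proof moves probability mass between the vertices of a cube along a family of Gray codes, synchronized so that many of them can advance in the same layer.

We let the network sample its output by the chain rule. Drawing one bit amounts to looking up a conditional probability in a table. Different rows of the table concern disjoint sets of states and cannot interfere, so only their number matters. This leads to the following results.
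\begin{itemize}
\item \textit{The networks \eqref{eq:MM} are universal approximators. This holds for every $s\ge 2^{b-1}+b$, and already with $1+2^{d-j}(2^{s-b}+2^{b-1}-1)$ hidden layers.}
\item \textit{Only $2^d(2^s-1)$ parameters need to depend on the target. With $N$ units and parameters bounded by $\alpha$, the error is at most $1-\sigma\big(\tfrac{\alpha}{2(d+s)}\big)^N$ in total variation, where $\sigma$ is the logistic function.}
\item \textit{At width $d+s$, the depth can be lowered to $O\big(2^{d+s}/(s(d+s))\big)$.}
\end{itemize}

Section~\ref{sec:previous} credits earlier ideas, Section~\ref{sec:setting} gives the definitions, and Section~\ref{sec:results} states the first two results. Their complete proof occupies Sections~\ref{sec:notation}--\ref{sec:error}. The third result is a supplement, proved in Section~\ref{sec:optimal}.

\section{Overview of Previous Works}\label{sec:previous}

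\citet{SH} introduced probability sharing and used it to show that narrow deep belief networks approximate all distributions on $\{0,1\}^s$. \citet{LB} observed that a unit can act with two independent probabilities on two neighboring states while copying elsewhere. They ran many such steps in parallel along Gray codes, and reached depth about $2^s/s$. \citet{MA} roughly halved this depth, with codes in which the leading $b$ bits select a cyclic shift of the other coordinates. \citet{MM} import these two results and add the treatment of inputs. To our knowledge, theirs is the only published proof of \eqref{eq:MM}.

Closest to our argument is the work of \citet{M14} on deep belief networks with discrete units and no inputs. There a restricted Boltzmann machine generates the first few coordinates. In the binary case, $2^S-1$ layers of superposed sharing steps then give control of $S$ further coordinates. Thus progress by whole coordinates, and the resulting geometric sum of layers, already appear in that work.

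We also keep three other devices: two probabilities per unit, the cyclic shift, and the parallel blocks joined by \texttt{or} gates of \citet{MM}. Universality through the chain rule is familiar from autoregressive models \citep{BB}, and checking one case per layer from the narrow classifiers of \citet{R}. Our error estimate is a standard coupling, used also by \citet{S} in showing that the networks of Sutskever and Hinton represent positive distributions exactly. The proof in Section~\ref{sec:proofs} assumes no result from any of these papers.

\section{Markov Kernels and Stochastic Networks}\label{sec:setting}

A Markov kernel $p\in\Delta_{d,s}$ consists of a distribution $p(\cdot|x)$ on $\{0,1\}^s$ for each $x\in\{0,1\}^d$. Our networks have $d$ input units, $L$ hidden layers and $s$ output units, all binary. Given the state $h$ of one layer, the units of the next are independent. Each takes state $1$ with probability $\sigma(A(h))$, where $\sigma(t)=1/(1+e^{-t})$ and the \emph{total input} $A$ is an affine function \citep{N}. The coefficients of these functions, the weights and biases, are the parameters. The law of the output given the input is a kernel. An architecture is a \emph{universal approximator} if its kernels are dense in $\Delta_{d,s}$.

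\section{Results for Deep Networks}\label{sec:results}

\begin{theorem}\label{thm:main}
Let $b\ge1$, $s\ge 2^{b-1}+b$ and $0\le j\le d$ be integers. A sigmoid stochastic feedforward network with $d$ inputs, $s$ outputs, and at least
\[
L_0=1+2^{d-j}(2^{s-b}+2^{b-1}-1)
\]
hidden layers of width $2^j(s+d-j)$ is a universal approximator.
\end{theorem}

The depth in \eqref{eq:MM} exceeds $L_0$ by $2^{d-j+b-1}-1\ge0$, so this contains the theorem of Merkh and Mont\'ufar. Smaller numbers of outputs are covered by deleting output units.

\subsection*{Parameter Count and Finite Weights}

We prove the following quantitative form. Theorem~\ref{thm:main} follows by letting $\epsilon\to0$.

\begin{theorem}\label{thm:error}
Consider a network as in Theorem~\ref{thm:main}, with $N$ non-input units, and fix $\epsilon\in(0,1/2)$. For every $p^*\in\Delta_{d,s}$ there are parameters of absolute value at most $2\max\{j,s+d-j\}\,\sigma^{-1}(1-\epsilon)$ whose kernel $p$ satisfies
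\[
|p(E|x)-p^*(E|x)|\le 1-(1-\epsilon)^N\qquad\text{for all }x\in\{0,1\}^d,\ E\subseteq\{0,1\}^s .
\]
Outside a fixed set of $2^d(2^s-1)$ parameters, the choice does not depend on $p^*$.
\end{theorem}

This includes the parameter count of \citet{MM} and their Theorem~14, with the same bound on the weights and without the additive terms $\epsilon$ in the error.

\section{Proofs for Deep Networks}\label{sec:proofs}

We first build a network of idealized units that represents $p^*$ exactly. We then replace each of its units by a sigmoid unit.

\subsection{Notation}\label{sec:notation}

Put $m=s+d-j$. Each hidden layer is divided into $2^j$ \emph{blocks} of $m$ units. After the first hidden layer, each block reads only the corresponding block of the preceding layer. We may therefore regard a block as a row of $m$ \emph{cells}, whose state $h\in\{0,1\}^m$ is updated once per layer.

A \emph{pattern} $P$ is the set of binary vectors having prescribed values in certain positions. The number $D_P(h)$ of prescriptions that $h$ violates is a sum of terms $h_i$ and $1-h_i$, and so is affine in $h$.

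\subsection{Disjoint Operations}

An \emph{operation} on cell $i$ has a \emph{region} $R\subseteq\{0,1\}^m$, membership in which does not depend on $h_i$. It is an idealized unit that redraws $h_i$ when $h\in R$, with a probability that may depend on $h$, and copies $h_i$ when $h\notin R$.

\begin{lemma}\label{lem:disjoint}
Suppose that a set of operations has pairwise disjoint regions, and that at most $T$ of them act on any one cell. Then they can be carried out in $T$ layers: a state in one of the regions undergoes the corresponding operation once, and nothing else changes.
\end{lemma}

\begin{proof}
For each cell, put its operations in distinct layers, in any order. Let all remaining units copy. On a state in the region $R$, every unit copies except the one with region $R$. That unit leaves the state in $R$, so the later layers copy it too. A state in no region is copied throughout.
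\end{proof}

We need only one kind of operation. An \emph{erasure} on cell $i$ has a pattern as its region, and there it sets the cell to $1$ with probability $q\,h_i$. So a $0$ always stays $0$, and a $1$ survives with probability $q$. The value $q\in[0,1]$ may depend on one other cell, not prescribed by the pattern.

\subsection{Universal Approximation}\label{sec:construction}

\subsubsection*{The First Layer}

Index the blocks by $\tau\in\{0,1\}^j$, and write the state of a block as $h=(u,v)$ with $u\in\{0,1\}^{d-j}$ and $v\in\{0,1\}^s$. In block $\tau$, let $u$ copy the last $d-j$ bits of the input $x$, and let every cell of $v$ test whether $x$ begins with $\tau$. Then one block, the \emph{active} one, starts with $v=(1,\dots,1)$. All the others start with $v=0$.

\subsubsection*{The Hidden Layers}

Each block works in $s$ rounds, drawing $v_{\pi(r)}$ in round $r$. For $r\le b$ we take $\pi(r)=r$. The bits $v_2,\dots,v_b$ then spell an \emph{address} $a\in\{0,\dots,2^{b-1}-1\}$, which fixes the rest of the order:
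\[
\pi(r)\in\{b+1,\dots,s\},\qquad \pi(r)\equiv r+a \pmod{s-b}\qquad\text{for }r>b .
\]
For each address, $\pi$ is a permutation of $\{1,\dots,s\}$.

A \emph{history} for round $r$ is a pattern prescribing $u$ and the cells $v_{\pi(t)}$ with $2\le t<r$. For $r>b$ these cells include the address, which is the one used to define $\pi$. Every state matches exactly one history, namely the one read off from it. For each history, round $r$ of block $\tau$ has an erasure on $v_{\pi(r)}$ with that history as its region and with
\begin{equation}\label{eq:q}
q=\Pr\big(Y_{\pi(r)}=1 \,\big|\, Y_{\pi(t)}=v_{\pi(t)}\text{ for all }t<r\big),\qquad Y\sim p^*(\cdot\,|\,(\tau,u)).
\end{equation}
If the condition has probability zero, take $q=1/2$. For a fixed history, $q$ is constant when $r=1$ and depends only on $v_1$ when $r\ge2$.

We carry out each round by Lemma~\ref{lem:disjoint}. In the active block, $v_{\pi(r)}$ still equals $1$ when round $r$ begins, so it is drawn according to \eqref{eq:q}. Fix $y\in\{0,1\}^s$, and let $\pi$ be the order given by its address. By the chain rule, the active block ends with $v=y$ with probability
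\[
\prod_{r=1}^s\Pr\big(Y_{\pi(r)}=y_{\pi(r)}\,\big|\,Y_{\pi(t)}=y_{\pi(t)}\text{ for all }t<r\big)=p^*(y|x).
\]

It remains to count. Round $1$ has $2^{d-j}$ histories, and round $r\ge2$ has $2^{d-j+r-2}$. For $r>b$ they are divided equally among the $2^{b-1}$ addresses. Different addresses act on different cells, because $2^{b-1}\le s-b$. The rounds therefore fit in
\[
2^{d-j}\Big(1+\sum_{r=2}^{b}2^{r-2}+\sum_{r=b+1}^{s}2^{r-b-1}\Big)=L_0-1
\]
layers. Any further hidden layers copy.

\subsubsection*{The Output Layer}

Erasures never change a $0$, so the inactive blocks end with $v=0$. Let output unit $i$ be the \texttt{or} of the cells $v_i$ of all blocks. The output then has exactly the law $p^*(\cdot|x)$.

\subsection{Error Analysis for Finite Weights and Biases}\label{sec:error}

\begin{proof}[Proof of Theorem~\ref{thm:error}]
Put $\gamma=\sigma^{-1}(1-\epsilon)$. For an erasure, move $q$ to the nearest point of $[\epsilon,1-\epsilon]$ and apply $\sigma^{-1}$. The result $\ell(h)\in[-\gamma,\gamma]$ depends on at most one bit, so it is affine. Replace the idealized units by sigmoid units with these total inputs:
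\[
\begin{array}{ll}
\text{\texttt{or} of a set $I$ of units (a copy if $|I|=1$):}& \gamma\big(2\sum_{i\in I}h_i-1\big),\\[4pt]
\text{test of a pattern $P$:}& \gamma\big(1-2D_P(x)\big),\\[4pt]
\text{erasure on cell $i$ with pattern $P$:}& \ell(h)+2\gamma\big(D_P(h)-(m-1)(1-h_i)\big).
\end{array}
\]
The first two are at least $\gamma$ when the correct value is $1$, and at most $-\gamma$ otherwise. For the third, note that a history prescribes at most $m-2$ cells, since $s\ge2$. So the total input is at most $-\gamma$ when $h_i=0$. When $h_i=1$, it equals $\ell(h)$ on $P$ and is at least $\gamma$ off $P$. Hence every activation probability is within $\epsilon$ of its idealized value, whatever the state of the preceding layer.

Run both networks on the same input. Give each unit an independent uniform variable in $[0,1]$, shared by the two networks, and let the unit take state $1$ when this variable is below its activation probability. Given agreement in the earlier layers, the units of the next layer agree independently, each with probability at least $1-\epsilon$. So the outputs agree with probability at least $(1-\epsilon)^N$, which gives the error bound.

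In the displayed formulas, the weights have absolute value at most $2(m-1)\gamma$ and the biases at most $(2\max\{j,m\}-1)\gamma$. The target enters only through $\ell$. This affects one bias per erasure and, in rounds $r\ge2$, one weight from $v_1$. Over all blocks the number of such parameters is $2^{d}\big(1+2\sum_{r=2}^s2^{r-2}\big)=2^d(2^s-1)$.
\end{proof}

\begin{example}
Let $s=4$, $b=2$ and $j=d$, so that a block consists of $v$ alone and the address is $v_2$. The table gives the pattern of each erasure, with $*$ for an unprescribed cell. Blank entries copy.
\[
\begin{array}{c|c|cccc}
\text{hidden layer}&\text{round}&v_1&v_2&v_3&v_4\\\hline
2&1&{*}{*}{*}{*}&&&\\
3&2&&{*}{*}{*}{*}&&\\
4&3&&&{*}0{*}{*}&{*}1{*}{*}\\
5&4&&&{*}1{*}0&{*}00{*}\\
6&4&&&{*}1{*}1&{*}01{*}
\end{array}
\]
The first erasure has one trainable parameter and the other seven have two each, for a total of $15$.
\end{example}

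\subsection{Discussion of the Proofs}

Merkh and Mont\'ufar remark that one layer can be saved when $j=d$, and the same is true of $L_0$. Round $1$ is then a single erasure with constant $\ell$. It merges with the first layer if $v_1$ is given total input $\ell-2\gamma D_P(x)$, where $P=\{\tau\}$.

In the original proof, each sharing step supplies the mass for the next. This calls for Gray codes that partition the cube and are compatible in every layer, a preliminary phase that loads their starting points, and a subsection of the network for each input. The error is then estimated along the resulting paths. Here the operations of a round commute, and Lemma~\ref{lem:disjoint} takes the place of the schedule. The input is just part of the history, the address is drawn by the same rule as the other bits, and correctness is the chain rule.

\section{Comparison with the Lower Bound}\label{sec:optimal}

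A universal approximator has at least $2^d(2^s-1)$ trainable parameters \citep[Theorem~21]{MM}, so the count in Theorem~\ref{thm:error} is minimal. At width $m=d+s$ a network has at most $(L+1)m(m+1)$ parameters, and hence universality requires
\begin{equation}\label{eq:lower}
L+1\ge \frac{2^{m-1}}{m(m+1)} .
\end{equation}
For $d=O(s)$ the rounds of Section~\ref{sec:construction} attain this order, once each unit handles a whole star of the cube. Packings by stars were used for conditional restricted Boltzmann machines by \citet{MAG}.

\begin{theorem}\label{thm:optimal}
There is an absolute constant $C$ such that, for all $d\ge0$ and $s\ge2$, a network with at least $C\,2^{d+s}/(s(d+s))$ hidden layers of width $d+s$ is a universal approximator.
\end{theorem}

\begin{proof}
By density we may assume that $p^*$ is strictly positive. Take $j=0$, so that there is a single block and it is active. Let $b$ be maximal with $2^{b-1}+b\le s$. Then $2^b\ge s/2$ and $b\le s/2$. We change only the way a round is carried out.

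Fix a round $r$ and, if $r>b$, an address. Let $i$ be the cell to be drawn. The probability $q$ in \eqref{eq:q} is a function of $n$ cells, where $n=d+r-1$ for $r\le b$ and $n=d+r-b$ for $r>b$. We partition their assignments by the code of \citet{H}. Choose $k$ with $2^k\le n+1<2^{k+1}$, and label $2^k-1$ of these cells by the nonzero vectors of $\mathbb F_2^k$. An assignment is a \emph{center} if the labels of its cells in state $1$ sum to zero. Any other assignment becomes a center by flipping a unique labeled cell. So the assignments split into $2^{n-k}\le 2^{n+1}/(n+1)$ \emph{stars}. Each consists of a center $g$ and the \emph{leaves} $g^e$ obtained by flipping a labeled cell $e$.

For a center $g$, let $G(h)$ count the disagreements of $h$ with $g$ and with the fixed address, if any, with weight $1$ on labeled cells and weight $2$ on the others. This affine function is less than $2m$. It equals $0$ at the center and $1$ at the leaves, and is at least $2$ elsewhere. Consider two units for cell $i$, with the affine total inputs
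\begin{gather*}
\sum_{e\text{ labeled}}\sigma^{-1}(q(g^e))\,|h_e-g_e|+\lambda\big(G(h)-1-2m(1-h_i)\big),\\
\sigma^{-1}(q(g))+\lambda\big(2m\,h_i-G(h)\big).
\end{gather*}
As $\lambda\to\infty$, both tend to operations with region $\{G\le1\}$. Starting from $h_i=1$, the first draws the cell correctly at every leaf and sets it to $0$ at the center. The second then draws it correctly at the center and copies it elsewhere. The regions for different stars and addresses are disjoint. Applying Lemma~\ref{lem:disjoint} to all operations of the first kind, and then to all of the second, completes the round in at most $2^{n+2}/(n+1)$ layers.

Each value of $n$ occurs in at most two rounds, and $n\le m-b$. Since $m-b\ge m/2$ and $2^b\ge s/2$, the number of hidden layers is at most
\[
1+2\sum_{n=0}^{m-b}\frac{2^{n+2}}{n+1}=O\Big(\frac{2^{m-b}}{m-b}\Big)=O\Big(\frac{2^m}{sm}\Big).
\]
Realize the other units as in Section~\ref{sec:error}. The coupling given there shows that the kernel tends to $p^*$ as $\lambda,\gamma\to\infty$.
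\end{proof}

For $d=0$ the first hidden layer has a product distribution, which a restricted Boltzmann machine with zero interaction weights provides. So binary deep belief networks of width $s$ are universal approximators with $O(2^s/s^2)$ layers. In particular, the earlier bound of order $2^s/s$ is not tight up to sublinear factors, contrary to the expectation expressed by \citet{M14}.

\section{Conclusion}

The universality of the deep networks of Merkh and Mont\'ufar, together with their parameter count and error bound, follows from the chain rule and a count of disjoint operations. Since each round is a table lookup, a more efficient lookup gives a shallower network. This determines the order of the minimal depth at width $d+s$ whenever $d=O(s)$.

\subsection*{Open Problems}
\begin{itemize}
\item Theorem~\ref{thm:optimal} and \eqref{eq:lower} differ by a factor of order $(d+s)/s$. What is the minimal depth when $d$ is much larger than $s$?
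\item For $j>0$ the construction leaves the connections between blocks unused. How much depth can they save?
\end{itemize}

\end{document}
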